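\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\def\PP{{\mathbb P}}
\def\sW{{\mathsf W}}
\def\sZ{{\mathsf Z}}
\def\deq{\triangleq}
\def\eps{\varepsilon}

\title{Elementary derivation of mutual information bounds\\ on generalization error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu and Raginsky that a learning algorithm with small input-output mutual information generalizes with high probability.
The proof applies $\log x\le x-1$ to one explicit function and takes an expectation.
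It needs no variational formula, no data processing inequality, and no independent reruns of the algorithm.
The resulting sample complexity is smaller than the original one, by a factor that approaches four.
The same step proves the bounds of Xu and Raginsky on the expected and the expected absolute generalization error, with their exact constants.
\end{abstract}

\section{Introduction}

A hypothesis that reveals little about the training data cannot overfit that data by much.
Russo and Zou \cite{RZ} made this precise for finite hypothesis spaces, by bounding the expected generalization error in terms of mutual information.
Xu and Raginsky \cite[Theorems~1 and~2]{XR} carried the bound over to general hypothesis spaces.
Their main new guarantee is a concentration inequality \cite[Theorem~3]{XR}: if the loss is $\sigma$-subgaussian and the mutual information is at most $\eps$, then with
\begin{align}\label{eq:XR}
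n=\frac{8\sigma^2}{\alpha^2}\left(\frac{\eps}{\beta}+\log\frac{2}{\beta}\right)
\end{align}
samples, the absolute generalization error exceeds $\alpha$ with probability at most $\beta$.
They prove this by the monitor technique of Bassily et al.~\cite{BNSSSU}, which also gives a bound on the expected absolute error \cite[Theorem~4]{XR}.

Later proofs avoid the monitor.
Bassily, Moran, Nachum, Shafer and Yehudayoff \cite{BMNSY} gave several arguments for a version that loses the logarithmic dependence on $1/\beta$ when $\eps$ is small.
Hellstr\"om and Durisi \cite[Eq.~(5)]{HD1} noted that a refinement of that analysis gives a bound stronger than \eqref{eq:XR}.
This is the simplest earlier route to the full theorem that we know of.
It reduces the problem to a binary relative entropy by data processing, estimates that entropy, and solves for the unknown probability.
Liu, Fan and G\"und\"uz \cite{LFG} have recently developed the same reduction for general divergences.

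In this paper, we show that the concentration inequality is the expectation of a pointwise inequality.
Let $G$ be the generalization error in units of $\sigma/\sqrt n$, let $t$ be $\alpha$ in the same units, and let $R$ be the likelihood ratio whose expected logarithm is the mutual information.
Under \eqref{eq:XR}, almost surely,
\begin{align}\label{eq:whole}
\Big(1+\frac{\eps}{\beta}\Big)\I\{|G|>t\}\;\le\;\log R+\frac{1+\beta e^{-t^2/2}\cosh tG}{R}-1 .
\end{align}
The right side has mean at most $\eps+\beta$, by the definitions of mutual information and of subgaussianity.
Hence $\PP[|G|>t]\le\beta$.

Section~\ref{sec:bounds} gives the details and proves all of \cite[Theorems~1--4]{XR} from the definitions.
The simplification we claim concerns the concentration inequality, and with it the four theorems taken together.
The bound on the expected error already has a very short proof \cite{HD2}, and ours is only a minor variant of it.
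Section~\ref{sec:compare} compares the arguments and shows that the constant we obtain cannot be lowered.

We close this section with the notation, which follows \cite{XR}.
Let $\ell:\sW\times\sZ\to\R^+$ be a measurable loss function on a hypothesis space $\sW$ and an instance space $\sZ$.
The dataset $S=(Z_1,\ldots,Z_n)$ has law $\mu^{\otimes n}$, and the hypothesis $W$ is drawn from a Markov kernel $P_{W|S}$.
The population risk, the empirical risk and the expected generalization error are
\begin{align*}
L_\mu(w)\deq\E[\ell(w,Z)],\qquad
L_S(w)\deq\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad
{\rm gen}(\mu,P_{W|S})\deq\E[L_\mu(W)-L_S(W)],
\end{align*}
where $Z\sim\mu$.
Logarithms are natural.
We assume throughout that, for some $\sigma>0$, the loss is $\sigma$-subgaussian:
\begin{align}\label{eq:subg}
\E\big[e^{\lambda(\ell(w,Z)-L_\mu(w))}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all $w\in\sW$ and $\lambda\in\R$.}
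\end{align}

\section{Input-output mutual information and normalized error}

Two measures of dependence appear in \cite{XR}, namely $I(S;W)$ and the smaller quantity $I(\Lambda_\sW(S);W)$, where $\Lambda_\sW(S)\deq(L_S(w))_{w\in\sW}$.
To treat both at once, let $X$ stand for either $S$ or $\Lambda_\sW(S)$.
In both cases there is a measurable\footnote{For $X=\Lambda_\sW(S)$ this means that evaluating $X$ at $w$ is jointly measurable.
That is automatic for countable $\sW$, and it is implicit in \cite{XR}, where this evaluation map is integrated.
The statements need such a convention.
Take $\sZ=\sW=[0,1]$, $\mu$ uniform, $\ell(w,z)=\I\{w\ne z\}$, $n=1$ and $W=Z_1$.
Then \eqref{eq:subg} holds for every $\sigma$ and the generalization error is $1$.
Yet with the cylinder $\sigma$-field, every event determined by $\Lambda_\sW(S)$ has probability $0$ or $1$, so the mutual information would be zero.}
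function $g$ such that
\begin{align*}
g(X,w)=\frac{\sqrt n}{\sigma}\big(L_\mu(w)-L_S(w)\big).
\end{align*}
Let $\bar W$ have the law of $W$ and be independent of $S$, and put
\begin{align*}
G\deq g(X,W),\qquad \bar G\deq g(X,\bar W).
\end{align*}
For fixed $w$, the variable $e^{\lambda g(X,w)}$ is a product of $n$ independent factors, each of mean at most $e^{\lambda^2/(2n)}$ by \eqref{eq:subg}.
Averaging over $\bar W$ gives, for all $\lambda\in\R$,
\begin{align}\label{eq:mgf}
\E\big[e^{\lambda\bar G}\big]\le e^{\lambda^2/2},\qquad\text{and so}\qquad \E[\cosh\lambda\bar G]\le e^{\lambda^2/2}.
\end{align}

There is nothing to prove when $I(X;W)=\infty$, so we take it to be finite.
By definition, $P_{X,W}$ then has a density $r$ with respect to $P_X\otimes P_W$, and the almost surely positive variable $R\deq r(X,W)$ has an integrable logarithm with
\begin{align*}
\E[\log R]=I(X;W).
\end{align*}
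We use no other property of mutual information in proving the upper bounds.

\section{Bounding generalization error via $I(X;W)$}\label{sec:bounds}

In this section, we obtain each generalization guarantee by substituting one function into the same inequality.

\subsection{A tangent-line estimate}

The following estimate is a standard form of Young's inequality; see, e.g., Nguyen, Wainwright and Jordan \cite{NWJ}.

\begin{lemma}\label{lm:tangent}
If $\varphi:\R\to(0,\infty)$ is measurable and $\E[\varphi(\bar G)]<\infty$, then $\log\varphi(G)$ has an integrable positive part, and
\begin{align*}
\E[\log\varphi(G)]\le I(X;W)+\E[\varphi(\bar G)]-1 .
\end{align*}
\end{lemma}
\begin{proof}
Since $\log x\le x-1$, we have $\log\varphi(G)\le\log R+\varphi(G)/R-1$.
Take expectations, noting that $\E[\varphi(G)/R]=\int_{\{r>0\}}\varphi(g)\,{\rm d}(P_X\otimes P_W)\le\E[\varphi(\bar G)]$.
\end{proof}

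\subsection{Expected generalization error}

Take $\varphi(x)=e^{\lambda x-\lambda^2/2}$, for which $\E[\varphi(\bar G)]\le1$ by \eqref{eq:mgf}.
With $\lambda=\pm1$, Lemma~\ref{lm:tangent} shows that $G$ is integrable.
With $\lambda=\E G$, it reads $(\E G)^2/2\le I(X;W)$.
We have proved the following.

\begin{theorem}[{\cite[Theorems~1 and~2]{XR}}]\label{th:mean}
Under \eqref{eq:subg},
\begin{align*}
\big|{\rm gen}(\mu,P_{W|S})\big|\le\sqrt{\frac{2\sigma^2}{n}I(X;W)} .
\end{align*}
\end{theorem}

This is the argument of Hellstr\"om and Durisi \cite[Sec.~III-A]{HD2}, with a tangent line in place of Jensen's inequality.
It matters that $g$ is centered separately for each $w$.
As Negrea et al.~\cite[App.~C]{NHDKR} pointed out, the uncentered variable $L_S(\bar W)$ used in \cite{XR} need not be $\sigma/\sqrt n$-subgaussian.

\subsection{Concentration of $|L_\mu(W)-L_S(W)|$}

To bound a probability, we want $\log\varphi$ to be nonnegative everywhere and large in the tails.
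Adding $1$ to a small multiple of a hyperbolic cosine achieves both.

\begin{theorem}\label{th:tail}
Suppose that \eqref{eq:subg} holds and $I(X;W)\le\eps$.
Let $\alpha>0$ and $0<\beta\le1$.
If
\begin{align}\label{eq:n}
n\ge\frac{2\sigma^2}{\alpha^2}\left(\frac{\eps}{\beta}+\log\frac{2e}{\beta}\right),
\end{align}
then $\PP\big[|L_\mu(W)-L_S(W)|>\alpha\big]\le\beta$.
\end{theorem}
\begin{proof}
Put $t=\alpha\sqrt n/\sigma$ and $c=1+\eps/\beta$, so that \eqref{eq:n} says $\frac{\beta}{2}e^{t^2/2}\ge e^c$.
The function
\begin{align}\label{eq:phi}
\varphi(x)=1+\beta e^{-t^2/2}\cosh tx
\end{align}
is at least $1$ everywhere, and at least $\frac{\beta}{2}e^{t^2/2}\ge e^c$ when $|x|>t$.
Also $\E[\varphi(\bar G)]\le1+\beta$ by \eqref{eq:mgf}.
Lemma~\ref{lm:tangent} therefore gives
\[
c\,\PP[|G|>t]\le\E[\log\varphi(G)]\le\eps+\beta=c\beta. \qedhere
\]
\end{proof}

Theorem~\ref{th:tail} with $X=\Lambda_\sW(S)$ contains \cite[Theorem~3]{XR} for all values of the parameters.
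Indeed, $3\log(2/\beta)\ge3\log2>1$, so the sample size \eqref{eq:XR} satisfies \eqref{eq:n}.
The ratio of the two sample sizes tends to $4$ as $\beta\to0$ or $\eps\to\infty$.

Because $\log\varphi$ keeps growing beyond the threshold, the same proof also controls how large the error is on average when it is large.

\begin{corollary}[proved in Appendix~\ref{app:cond}]\label{co:cond}
Under the conditions of Theorem~\ref{th:tail}, every event $B$ with $\PP[B]\ge\beta$ satisfies $\E\big[\,|L_\mu(W)-L_S(W)|\;\big|\;B\big]\le\alpha$.
\end{corollary}

\subsection{Expected absolute generalization error}

Finally, take $\varphi(x)=e^{-\lambda^2/2}\cosh\lambda x$ with $\lambda=\E|G|$.
Then $\E[\varphi(\bar G)]\le1$ and $\log\varphi(x)\ge\lambda|x|-\lambda^2/2-\log2$.
Lemma~\ref{lm:tangent} gives $(\E|G|)^2/2\le I(X;W)+\log2$, which is the last of the four bounds.

\begin{theorem}[{\cite[Theorem~4]{XR}}]\label{th:abs}
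If \eqref{eq:subg} holds and $I(X;W)\le\eps$, then
\begin{align*}
\E\big|L_\mu(W)-L_S(W)\big|\le\sqrt{\frac{2\sigma^2}{n}(\eps+\log2)} .
\end{align*}
\end{theorem}

\section{Comparison with earlier proofs}\label{sec:compare}

In this section, we describe which steps of the earlier proofs have been removed, and check that little is lost by removing them.
Nothing here is needed for Section~\ref{sec:bounds}.

\subsection{Monitor technique}

The proof in \cite[App.~B]{XR} runs the algorithm on $m=\lfloor1/\beta\rfloor$ independent datasets, and lets a monitor select the worst run and the sign of its error.
Additivity, the chain rule and data processing bound the information in this selection by $m\eps+\log(2m)$.
A decoupling lemma based on the Donsker--Varadhan formula then bounds the expected worst error from above.
A lower bound on the same quantity completes a proof by contradiction.

The function \eqref{eq:phi} replaces this whole construction.
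Informally, if we average $e^{-t^2/2}\cosh tG$ over $1/\beta$ runs, and replace every term but one by the bound $1$ on its decoupled mean, we get $1-\beta+\beta e^{-t^2/2}\cosh tG$.
A constant can thus do the work of the additional runs.

\subsection{Reduction to binary relative entropy}

Let $p=\PP[|G|>t]$ and $q=\PP[|\bar G|>t]$, and write $d(\cdot\|\cdot)$ and $h$ for the binary relative entropy and the binary entropy.
Written out, the route of \cite{BMNSY,HD1} has four steps after \eqref{eq:mgf}:
\begin{enumerate}
\item the data processing inequality $d(p\|q)\le I(X;W)$, proved by applying Jensen's inequality on the event and on its complement;
\item the estimate $d(p\|q)\ge p\log(1/q)-h(p)$;
\item the Chernoff bound $q\le2e^{-t^2/2}$;
\item the solution of the resulting implicit inequality for $p$, by showing that $(\eps+h(p))/p$ is decreasing.
\end{enumerate}
The last step can be skipped by using $h(p)\le\log2$, as in \cite{BMNSY}.
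The sample complexity is then of order $1/\beta$ even for $\eps=0$, and \eqref{eq:XR} does not follow.
With all four steps one gets the sufficient condition \cite[Eq.~(5)]{HD1}
\begin{align}\label{eq:HD}
n\ge\frac{2\sigma^2}{\alpha^2}\left(\frac{\eps+h(\beta)}{\beta}+\log2\right).
\end{align}
In the proof of Theorem~\ref{th:tail}, one tangent line replaces the first two steps, and the third is reduced to evaluating $\varphi$ at the threshold.
The fourth disappears, because the inequality obtained is linear in $p$.

We claim no numerical improvement over \eqref{eq:HD}, whose bracket is smaller than that of \eqref{eq:n} by at most $1$.
Replacing the constant $1$ in \eqref{eq:phi} by $1-\beta$ recovers \eqref{eq:HD} exactly, again with nothing to invert (Appendix~\ref{app:HD}).

\subsection{Entropy inequalities for events}

The closest relatives of our argument are the classical entropy inequality
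$p\le(I(X;W)+\log2)/\log(1+1/q)$ \cite[App.~1]{KL} and its parametric form
\begin{align}\label{eq:param}
c\,p\le I(X;W)+\log\big(1+q(e^c-1)\big),\qquad c>0 .
\end{align}
Both come from the Donsker--Varadhan inequality for a multiple of an indicator, and \cite[Theorem~2]{LFG} derives \eqref{eq:param} by data processing.
Theorem~\ref{th:tail} can also be deduced from \eqref{eq:param}, using the Chernoff bound and our choice $c=1+\eps/\beta$.
Pointwise Young-type inequalities were used for generalization bounds by Chu and Raginsky \cite{CR}, and mixing a payoff with a constant inside a logarithm is familiar from Kelly's work on betting \cite{Kelly}.
What we add is the choice \eqref{eq:phi}.
Its weight $\beta$ makes the additive cost $\beta$ rather than $\log2$, and this turns the full theorem into the single comparison \eqref{eq:whole}.

\subsection{Sharpness}

For an output independent of the data, the Chernoff bound requires $(2\sigma^2/\alpha^2)\log(2/\beta)$ samples.
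Besides the term $\eps/\beta$, condition \eqref{eq:n} has an extra factor $e$ inside the logarithm.
No smaller constant works in general.

\begin{proposition}[proved in Appendix~\ref{app:sharp}]\label{pr:sharp}
For every $a\in(0,e)$, Theorem~\ref{th:tail} becomes false if $\log(2e/\beta)$ is replaced by $\log(2a/\beta)$.
\end{proposition}

\appendix

\section{Proof of Corollary~\ref{co:cond}}\label{app:cond}

Keep $t$, $c$ and $\varphi$ from the proof of Theorem~\ref{th:tail}.
For all $x$,
\begin{align*}
\log\varphi(x)\ge\log\frac{\beta}{2}-\frac{t^2}{2}+t|x|\ge c+t(|x|-t).
\end{align*}
Using this on $B$, and $\log\varphi\ge0$ on its complement, we get
\begin{align*}
c\,\PP[B]+t\,\E\big[(|G|-t)\I_B\big]\le\E[\log\varphi(G)]\le c\beta\le c\,\PP[B].
\end{align*}
Hence $\E\big[\,|G|\;\big|\;B\big]\le t$.
Multiplying by $\sigma/\sqrt n$ proves the claim.

\section{Proof that \eqref{eq:HD} suffices}\label{app:HD}

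The case $\beta=1$ is trivial, so let $\beta<1$.
Put $t=\alpha\sqrt n/\sigma$ and $c=(\eps-\log(1-\beta))/\beta>0$.
Then \eqref{eq:HD} says $\frac{\beta}{2}e^{t^2/2}\ge(1-\beta)e^c$.
The function $\varphi(x)=1-\beta+\beta e^{-t^2/2}\cosh tx$ therefore satisfies
\begin{align*}
\log\varphi(x)\ge\log(1-\beta)+c\,\I\{|x|>t\},
\end{align*}
and $\E[\varphi(\bar G)]\le1$ by \eqref{eq:mgf}.
Lemma~\ref{lm:tangent} gives $c\,\PP[|G|>t]\le\eps-\log(1-\beta)=c\beta$.

\section{Proof of Proposition~\ref{pr:sharp}}\label{app:sharp}

Fix $\kappa\in(a/e,1)$.
For a large integer $N$, let $\sZ=\sW=\mathbb Z/N\mathbb Z$, let $\mu$ be uniform, and let $n=1$.
Define
\begin{align*}
\ell(w,z)=1+\I\{z-w=1\}-\I\{z-w=-1\},\qquad K=\log(\kappa N),\qquad \sigma^2=\frac{1}{2K}.
\end{align*}

First, we verify \eqref{eq:subg} for all large $N$.
Since $L_\mu(w)=1$ and $1/N=\kappa e^{-K}$, by symmetry we must show that
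\begin{align}\label{eq:check}
1+2\kappa e^{-K}(\cosh\lambda-1)\le e^{\lambda^2/(4K)}\qquad\text{for all $\lambda\ge0$.}
\end{align}
Take $N$ so large that $e^{K/2}\ge4K>0$ and $(1-\kappa)e^{K/16}\ge1$.
If $\lambda\le K/2$, then $2(\cosh\lambda-1)\le\lambda^2e^{\lambda}$ bounds the left side of \eqref{eq:check} by $1+\lambda^2e^{-K/2}\le1+\lambda^2/(4K)$, which suffices.
If $\lambda\ge K/2$, then $2(\cosh\lambda-1)\le e^\lambda$ and $\lambda-K\le\lambda^2/(4K)$ bound it by $1+\kappa e^{\lambda^2/(4K)}$.
This suffices because $1\le(1-\kappa)e^{K/16}\le(1-\kappa)e^{\lambda^2/(4K)}$.

Next, we define the algorithm.
For $p\in(0,1)$, let $V$ be independent of $Z_1$, equal to each of $\pm1$ with probability $p/2$, and otherwise uniform on the remaining $N-2$ residues.
Output $W=Z_1-V$.
Then $|L_\mu(W)-L_S(W)|=1$ with probability $p$, and
\begin{align*}
I(X;W)\le\eps\deq I(S;W)=\log N-H(V)=p\log\frac{pN}{2}+(1-p)\log\frac{(1-p)N}{N-2}.
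\end{align*}
Consequently,
\begin{align*}
\frac{\eps}{p}+\log\frac{2a}{p}-K=\log\frac{a}{\kappa}+\frac{1-p}{p}\log\frac{(1-p)N}{N-2}.
\end{align*}
As $N\to\infty$ and then $p\to0$, the right side tends to $\log(a/\kappa)-1<0$.
Fix a small $p$ and then a large $N$ for which it is negative and \eqref{eq:check} holds.
By continuity, there are $\alpha\in(0,1)$ and $\beta\in(0,p)$ such that
\begin{align*}
\frac{\eps}{\beta}+\log\frac{2a}{\beta}\le\alpha^2K=\frac{n\alpha^2}{2\sigma^2}.
\end{align*}
The modified sample size condition thus holds, while $\PP\big[|L_\mu(W)-L_S(W)|>\alpha\big]=p>\beta$.

\end{document}
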